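\documentclass[12pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mm}{\langle m\rangle}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1 (#2).}}

\begin{document}

\begin{center}
{\Large Fixed-$T$ Recovery of Gaussian Process Stochastic Frontiers\\[2pt] with Two-Way Fixed Effects}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Nie, Pan and Zhang (2026) prove that the law of a panel with individual and time effects identifies a nonparametric frontier and the two scales of a normal--half-normal error. They leave open whether their Gaussian process posterior is consistent when the number of periods $T$ is fixed. This paper shows that their identification condition is too weak for any estimator to be consistent, and replaces it by a condition on within variation. For regular designs the new condition is necessary. Under it, their posterior recovers the frontier, both scales and the time effects for every $T\geq2$ and every anisotropic H\"older smoothness. We find the exact exponent of the rate for the frontier, determine when it is minimax, and give priors for which it always is. Above a smoothness threshold, the scales satisfy an efficient Bernstein--von Mises theorem and the posterior of each unit's inefficiency approaches its oracle counterpart. A separate estimator recovers the inefficiency scale and the average frontier level at the parametric rate for an arbitrary bounded frontier and an arbitrary design.

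\section{Introduction}

A stochastic frontier model divides the gap between observed and attainable output into inefficiency and noise (Aigner et al., 1977). In a panel, both must also be separated from permanent differences between producers and from common shocks (Greene, 2005). Nie, Pan and Zhang (2026), henceforth NPZ, allow unrestricted individual and time effects, remove them by orthogonal contrasts, and put a Gaussian process (GP) prior on the frontier. Their Theorem~1 states that the law of the contrasts determines the frontier and both error scales. They point out that their results do not establish fixed-$T$ consistency.

The law in that theorem is the law of the entire panel, from which a researcher has one draw. The distinction matters. The NPZ identification condition holds even when inputs never change over time, in which case the individual effects can absorb the shape of the frontier. We ask what one panel with $N$ units and a fixed number $T$ of periods reveals as $N$ grows, and whether the NPZ posterior finds it.

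Fixed-$T$ likelihood theory for this model assumes a finite-dimensional frontier. Chen et al.\ (2014) derive the within likelihood, and Belotti and Ilardi (2018), Bellio and Grassetti (2024) and Zhang (2026a) study related invariant estimators. The closest Bayesian result is that of Zhang (2026b), who obtains singular rates and a non-Gaussian posterior limit near zero inefficiency for a parametric frontier. Wang et al.\ (2024) allow a flexible additive frontier, but model only the conditional mean of inefficiency.

Rates for GP priors are known mainly in models with independent observations. Van der Vaart and van Zanten (2009) obtain adaptation with one random length scale. Bhattacharya et al.\ (2014) reach anisotropic rates with a specially coupled prior on several length scales. Castillo and Randrianarisoa (2024) treat independent length scales, chiefly for tempered posteriors. De Jonge and van Zanten (2013) prove a Bernstein--von Mises theorem for the error scale in Gaussian regression. These results do not cover the NPZ posterior. Its contrasts are dependent and non-Gaussian, its error law has two unknown scales, and the frontier level is tied to one of them.

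We strengthen the NPZ theorem in three ways. First, Theorem~\ref{thm:rate} replaces identification by posterior contraction from a single panel, with a sharp exponent. It applies to the NPZ prior without truncation or tempering, and Proposition~\ref{prop:design} shows that its design condition cannot be dropped. Second, Theorem~\ref{thm:bvm} shows that the posterior of the scales is asymptotically the same as if the shape of the frontier and the time effects were known. Third, Theorem~\ref{thm:free} recovers the inefficiency scale at the parametric rate with neither smoothness nor a design condition.

Section~\ref{sec:model} sets out the model and the design condition. Section~\ref{sec:post} contains the posterior results, Section~\ref{sec:free} treats unrestricted frontiers, and Section~\ref{sec:end} closes with the remaining limitations. The proofs are in Appendices~\ref{app:A}--\ref{app:C}.

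\section{Frontier model and identification from one panel}
\label{sec:model}

\subsection{Panel model and orthogonal contrasts}

For $i\leq N$ and $t\leq T$, with $n=NT$, let
\[
y_{it}=\alpha_i+\gamma_t+f(X_{it})+e_{it},\qquad e_{it}=v_{it}-u_{it},\qquad \sum_i\alpha_i=\sum_t\gamma_t=0.
\]
Here $v_{it}=\sigma_vZ_{it}$ and $u_{it}=\sigma_u|\tilde Z_{it}|$, where all $Z_{it},\tilde Z_{it}$ are independent standard normal variables, independent of the input array $X$. Write $\sigma=(\sigma_u,\sigma_v)'$ and $c_u=\sqrt{2/\pi}$, so that $Ee_{it}=-c_u\sigma_u$. The effects may depend on $X$ in any way.

We follow the matrix notation of NPZ. In stacked form $y=D\delta+f_X+e$, where $D\delta$ collects the effects. The columns of $C_N$ and $C_T$ are orthonormal bases of the complements of $\one_N$ and $\one_T$. Put $Q=C_N\otimes C_T$ and $R=[n^{-1/2}\one_n,Q]$. The kernel of $R'$ is the column space of $D$, and
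\[
\|R'z\|^2=\|Q'z\|^2+n\bar z^2,
\]
where $\bar z$ is the mean of the entries of $z$. The law of $W=R'y$ does not involve $\delta$. True values carry the subscript $0$, and $P_0$ is the true law of the data.

\subsection{Within variation}

\noindent\textbf{Assumption 1 (Sampling).} $T\geq2$ is fixed and $N\to\infty$. The histories $X_i=(X_{i1},\ldots,X_{iT})$ are independent and identically distributed, with $X_{it}\in[0,1]^p$. The mixture $\mu=T^{-1}\sum_t\mathcal L(X_{1t})$ has a density that is bounded above and away from zero.

\medskip
Inputs may be serially dependent and nonstationary. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The variation in a function $h$ that survives both sets of effects is
\[
\mathcal V(h)=\frac1T\sum_{t<t'}\Var\{h(X_{1t})-h(X_{1t'})\}.
\]

\noindent\textbf{Assumption 2 (Within variation).} There is $\kappa>0$ such that $\mathcal V(h)\geq\kappa\Var_\mu(h)$ for all $h\in L^2(\mu)$.

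\begin{proposition}[Role of within variation]
\label{prop:design}
Let Assumption~1 hold and let $\sigma_{v0}>0$.
\begin{enumerate}[1)]
\item Suppose each pair $(X_{1t},X_{1t'})$, $t\neq t'$, has a square-integrable density. Then Assumption~2 holds if and only if $\mathcal V$ vanishes only on constants. It suffices that one of these densities be positive almost everywhere.
\item Suppose $\mathcal V(h)=0$ for a nonzero $h\in L^2(\mu)$ with $\int h\,d\mu=0$. Then no estimator based on $(X,y)$ is consistent in $L^2(\mu)$ at both $f_0$ and $f_0+h$ for all fixed effects.
\end{enumerate}
\end{proposition}

\noindent{\em Proof}. Given in Appendix~\ref{app:A}.

\medskip
For the designs in part~1, Assumption~2 is therefore necessary for consistency over a class closed under such perturbations. The NPZ condition asks only that $R'h_X=0$ almost surely imply $h=0$. To see the difference, take $X_{i1}=\cdots=X_{iT}$ uniform on the cube. If $R'h_X=0$ almost surely, then the independent variables $h(X_{i1})$ sum to zero, which forces $h=0$. The NPZ condition thus holds. Yet $\mathcal V$ vanishes identically, and part~2 applies even to a linear $h$.

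\section{Posterior contraction and efficient inference}
\label{sec:post}

\subsection{Priors and frontier classes}

Given $\theta=(\sigma_f,a_1,\ldots,a_p)$, where the $a_k$ are inverse length scales, $f$ is a centered GP with kernel
\[
k_\theta(x,x')=\sigma_f^2\exp\Big\{-\tfrac12\sum_k a_k^2(x_k-x_k')^2\Big\}.
\]
Let $K_\theta$ be the covariance matrix of $f_X$.

\medskip
\noindent\textbf{Assumption 3 (Prior).} The prior $\Pi$ does not depend on $n$ or on the data. The squared scales $\sigma_u^2,\sigma_v^2$ are inverse gamma, independent of each other and of $(\theta,f)$. For some $c,C,\tau>0$, the density of $\theta$ is at least $c\exp(-C\sum_ka_k^\tau)$ on $[1,2]\times[1,\infty)^p$, and $\Pi(\sigma_f>t)\leq Ce^{-ct}$ for $t>0$.

\medskip
Under the NPZ prior with fixed prior scales, $\sigma_f,a_1,\ldots,a_p$ are independent half-normal variables, so $\tau=2$. Exponential, log-normal and half-Cauchy priors on the $a_k$ allow $\tau=1$. No upper bound on the tails of the $a_k$ is assumed.

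The posterior $\Pi(\cdot\mid X,y)$ uses Lebesgue measure for $\delta$, as in NPZ. Equivalently, $(\theta,f,\sigma,u,v)$ has its conditional law given $(X,W)$, and $D\delta=y-f_X-e$.

For $\beta\in(0,\infty)^p$, consider the functions on $\mathbb R^p$ that are supported in $[-1,2]^p$ and whose sections in direction $k$ have H\"older norm of order $\beta_k$ at most $B$, for every $k$. Let $\mathcal H(\beta,B)$ consist of their restrictions $f$ to the cube that satisfy $\Var_\mu(f)\geq1/B$. As $B$ grows, this last requirement excludes only frontiers that do not depend on any input. Define
\[
s_0=\sum_k\frac1{\beta_k},\qquad s=\max\Big\{s_0,\frac{\tau}{\min_k\beta_k}\Big\},\qquad
\epsilon_n=\Big\{\frac{(\log n)^{p+1}}n\Big\}^{1/(2+s)},\qquad r_n=\epsilon_n(\log n)^{p/2}.
\]

\subsection{Recovery of the frontier, scales and time effects}

\begin{theorem}[Fixed-$T$ posterior contraction]
\label{thm:rate}
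Let Assumptions~1--3 hold and let $\sigma_{v0}>0$.
\begin{enumerate}[1)]
\item If $\sigma_{u0}>0$, there is a constant $C$ such that
\[
E_0\,\Pi\big(\|f-f_0\|_\mu+\|\sigma-\sigma_0\|+\|\gamma-\gamma_0\|>Cr_n\mid X,y\big)\to0,
\]
uniformly over $f_0\in\mathcal H(\beta,B)$ and all fixed effects.
\item If $\sigma_{u0}=0$, the same holds with $r_n^{1/4}$ in place of $r_n$, where $r_n$ is computed with $\max(s,2)$ in place of $s$.
\item The exponent $1/(2+s)$ in part~1 is exact for the frontier in both of the following cases, provided $B$ is large enough. If $s=s_0$, no estimator converges faster than $n^{-1/(2+s)}$ uniformly over $\mathcal H(\beta,B)$. If $\Pi$ is the NPZ prior, with $\tau=2$, and $s>s_0$, there are $f_0\in\mathcal H(\beta,B)$ and $C$ such that
\[
E_0\,\Pi\big(\|f-f_0\|_\mu\leq n^{-1/(2+s)}(\log n)^{-C}\mid X,y\big)\to0.
\]
\end{enumerate}
\end{theorem}

\noindent{\em Proof}. Given in Appendix~\ref{app:rate}.

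\medskip
Two periods suffice, and the prior does not use $\beta$. Up to logarithms, the NPZ prior is minimax exactly when $\sum_k1/\beta_k\geq2/\min_k\beta_k$. This includes equal smoothness in $p\geq2$ inputs. With one input its exponent is $\beta/(2\beta+2)$, whereas the minimax exponent is $\beta/(2\beta+1)$. Any prior with $\tau=1$ removes the loss for all $\beta$ and $p$.

The loss function is the untruncated population norm, even for rough frontiers. If $f_0$ is continuously differentiable, integration by parts gives the same rate for $\int\omega\,\partial_kf\,dx$, for any smooth weight $\omega$ supported inside the cube. With log inputs, these are weighted average elasticities, and their sum is average returns to scale.

The usual method excludes very short length scales through their prior probability. That is not available here: for $p>2$, the NPZ prior gives too much mass to large values of $\prod_ka_k$. We use the data to exclude them. A draw from a GP with many effective dimensions is exponentially unlikely to be correlated with a given function, whereas the observed contrasts are correlated with those of $f_0$.

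\subsection{Error scales and technical efficiency}

Let $q_\sigma$ be the density of $C_T'e_i$, where $e_i=(e_{i1},\ldots,e_{iT})'$. This is the within density of Chen et al.\ (2014). Let $w_i^0=C_T'e_i^0$ be the contrasts of the true errors, and put
\[
S_N=N^{-1/2}\sum_i\nabla_\sigma\log q_{\sigma_0}(w_i^0),\qquad \mathcal I=\Var\{\nabla_\sigma\log q_{\sigma_0}(w_1^0)\}.
\]
Write $\mathcal U_\sigma(\cdot\mid w)$ for the sampling law of $u_i=(u_{i1},\ldots,u_{iT})'$ given $C_T'e_i=w$.

\begin{theorem}[Bernstein--von Mises theorem and oracle efficiency scores]
\label{thm:bvm}
Under the conditions of part~1 of Theorem~\ref{thm:rate}, suppose $s<2$. Then $\mathcal I$ is nonsingular, and the following hold in $P_0$-probability.
\begin{enumerate}[1)]
\item $\big\|\Pi\{\sqrt N(\sigma-\sigma_0)\in\cdot\mid X,y\}-\mathcal N(\mathcal I^{-1}S_N,\mathcal I^{-1})\big\|_{TV}\to0$.
\item $N^{-1}\sum_i\big\|\Pi(u_i\in\cdot\mid X,y)-\mathcal U_{\sigma_0}(\cdot\mid w_i^0)\big\|_{TV}\to0$.
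\end{enumerate}
\end{theorem}

\noindent{\em Proof}. Given in Appendix~\ref{app:bvm}.

\medskip
The matrix $\mathcal I$ is the information in the within likelihood when the shape of the frontier and the time effects are known. Estimating them therefore costs nothing to first order. Since $S_N$ converges in law to $\mathcal N(0,\mathcal I)$, equal-tailed credible intervals have asymptotically correct coverage for $\sigma_u$, for $\sigma_v$, and for mean efficiency $Ee^{-u_{it}}=2e^{\sigma_u^2/2}\Phi(-\sigma_u)$. For the NPZ prior with equal smoothness $\beta$ in $p\geq2$ inputs, the condition $s<2$ reads $\beta>p/2$.

A realized $u_{it}$ cannot be estimated consistently. Part~2 says that its posterior is asymptotically the one that the within contrasts would give if every common parameter were known.

\section{The inefficiency scale under an unrestricted frontier}
\label{sec:free}

The next result allows each observation to have its own frontier value. It does not use Assumptions~1--3.

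\begin{theorem}[Parametric rate without smoothness]
\label{thm:free}
For each $B>1$ there are a constant $C_B$ and an estimator $\hat\sigma_u$, depending only on $Q'y$, such that
\[
E\{(\hat\sigma_u-\sigma_u)^2\mid X\}+E\{(\bar y+c_u\hat\sigma_u-\bar f_X)^2\mid X\}\leq C_B/n.
\]
This holds for all $N,T\geq2$, all input arrays, all fixed effects, all $f$ with $|f|\leq B$, all $\sigma_u\in[1/B,B]$ and all $\sigma_v\in[0,B]$.
\end{theorem}

\noindent{\em Proof}. Given in Appendix~\ref{app:C}.

\medskip
NPZ identify $\sigma_u$ through a fourth cumulant. In one panel, the sample cumulant is contaminated by unexplained variation in the frontier. We use instead the complex zeros of the half-normal moment generating function, which are not moved by location shifts or by independent noise. The persistence of zeros under convolution is classical (Linnik and Ostrovskii, 1977). Jin et al.\ (2025) exploit non-Gaussian noise in a different way to reduce nuisance bias in partially linear models.

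\section{Conclusion}
\label{sec:end}

Given within variation in the inputs, the NPZ posterior is consistent at fixed $T$ for every nonconstant H\"older frontier. With positive inefficiency its rate has a known exponent, and for smooth enough frontiers it gives efficient and calibrated inference on the error scales.

We do not claim that the logarithmic factors or the rate at $\sigma_{u0}=0$ are sharp, and Theorem~\ref{thm:bvm} leaves $s\geq2$ open. The posterior results do not cover prior scales calibrated from the data. The number of zeros used in Theorem~\ref{thm:free} comes from a compactness argument and is not explicit.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aigner, D., Lovell, C.~A.~K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\em J. Econometrics} 6, 21--37.

Bellio, R. and Grassetti, L. (2024). Efficient estimation of true fixed-effects stochastic frontier models. {\em J. Productivity Analysis}, doi:10.1007/s11123-024-00725-3.

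Belotti, F. and Ilardi, G. (2018). Consistent inference in fixed-effects stochastic frontier models. {\em J. Econometrics} 202, 161--177.

Bhattacharya, A., Pati, D. and Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. {\em Ann. Statist.} 42, 352--381.

Castillo, I. (2012). A semiparametric Bernstein--von Mises theorem for Gaussian process priors. {\em Probab. Theory Related Fields} 152, 53--99.

Castillo, I. and Randrianarisoa, T. (2024). Deep horseshoe Gaussian processes. arXiv:2403.01737.

Chen, Y.-Y., Schmidt, P. and Wang, H.-J. (2014). Consistent estimation of the fixed effects stochastic frontier model. {\em J. Econometrics} 181, 65--76.

Cohen, A., Davenport, M.~A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. {\em Found. Comput. Math.} 13, 819--834.

de Jonge, R. and van Zanten, H. (2013). Semiparametric Bernstein--von Mises for the error standard deviation. {\em Electron. J. Statist.} 7, 217--243.

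Fettis, H.~E., Caslin, J.~C. and Cramer, K.~R. (1973). Complex zeros of the error function and of the complementary error function. {\em Math. Comp.} 27, 401--407.

Ghosal, S. and van der Vaart, A. (2017). {\em Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Greene, W. (2005). Reconsidering heterogeneity in panel data estimators of the stochastic frontier model. {\em J. Econometrics} 126, 269--303.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.} 28, 1302--1338.

Linnik, Yu.~V. and Ostrovskii, I.~V. (1977). {\em Decomposition of Random Variables and Vectors}. American Mathematical Society.

Nie, P., Pan, J. and Zhang, X. (2026). Gaussian process stochastic frontiers with two-way fixed effects. arXiv:2611.34081.

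\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em J. Amer. Statist. Assoc.} 62, 626--633.

Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.} 12, 389--434.

Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A.~W. and van Zanten, J.~H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. {\em Ann. Statist.} 37, 2655--2675.

Wang, T., Yao, F. and Kumbhakar, S.~C. (2024). A flexible stochastic production frontier model with panel data. {\em J. Applied Econometrics} 39.

Zhang, X. (2026a). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.

Zhang, X. (2026b). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
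\par}

\appendix
\numberwithin{equation}{section}

\section{Proof for Section~\ref{sec:model}}
\label{app:A}

\step{1}{Use compactness}
Expanding the variances gives $\mathcal V(h)=(T-1)\|h\|_\mu^2-\langle h,\mathcal Kh\rangle_\mu$, where
\[
\langle h,\mathcal Kh\rangle_\mu=\frac1T\sum_{t<t'}\big[2E\{h(X_{1t})h(X_{1t'})\}+\{Eh(X_{1t})-Eh(X_{1t'})\}^2\big].
\]
Under the hypothesis of part~1, $\mathcal K$ is a self-adjoint Hilbert--Schmidt operator. The spectrum of the nonnegative operator $(T-1)I-\mathcal K$ can accumulate only at $T-1$. The operator is therefore bounded below on the orthogonal complement of its kernel, which proves the equivalence. If one pair density is positive and $\mathcal V(h)=0$, then $h(x)-h(x')$ is constant for almost every $(x,x')$, so $h$ is constant.

\step{2}{Absorb $h$ into the effects}
If $\mathcal V(h)=0$, then $Q'h_X=0$ almost surely. Hence $h_X-\bar h_X\one_n=Db$ for some $b=b(X)$. The configurations $(f_0,\delta=0)$ and $(f_0+h,\delta=-b)$ generate outputs that differ by the shift $\bar h_X\one_n$. Revealing $u$ can only increase the Kullback--Leibler divergence between the two laws of $(X,y)$. The divergence is thus at most
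\[
nE(\bar h_X^2)/(2\sigma_{v0}^2)\leq T\|h\|_\mu^2/(2\sigma_{v0}^2).
\]
A bounded divergence rules out a test with both errors tending to zero. A consistent estimator would supply such a test. \hfill$\square$

\section{Proofs for Section~\ref{sec:post}}
\label{app:B}

\subsection{Notation and standard inequalities}

Constants $c,C$ may change from line to line. They depend only on $p,T,\beta,B,\sigma_0$, the input law and the prior, and all statements concern large $n$. Put $d_n=n\epsilon_n^2=\epsilon_n^{-s}(\log n)^{p+1}$. When $\sigma_{u0}=0$, read $\max(s,2)$ for $s$. Matrix norms are operator norms, and $\|\cdot\|_\theta$ is the reproducing kernel Hilbert space norm of $k_\theta$. We use five standard facts.
\begin{itemize}
\item[(F1)] For centered jointly Gaussian $\xi_j$, $P(|\xi_j|\leq t_j\text{ for all }j)\geq\prod_jP(|\xi_j|\leq t_j)$ (\v Sid\'ak, 1967).
\item[(F2)] $\Pi(\|f-g\|_\infty\leq t\mid\theta)\geq e^{-\|g\|_\theta^2/2}\,\Pi(\|f\|_\infty\leq t\mid\theta)$ (Ghosal and van der Vaart, 2017, Chapter~11).
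\item[(F3)] If $Z\sim\mathcal N(0,\Sigma)$, then $P(\|Z\|^2\leq\tr\Sigma/2)\leq\exp\{-\tr\Sigma/(16\|\Sigma\|)\}$ (Laurent and Massart, 2000, Lemma~1).
\item[(F4)] Let $Y_i\in\mathbb R^d$ be independent and identically distributed, with $\|Y_i\|^2\leq A$ and $\|EY_iY_i'\|\leq T^2$. For $t\leq1$, the matrix Bernstein inequality (Tropp, 2012) gives
\[
P\Big(\Big\|N^{-1}\sum_iY_iY_i'-EY_1Y_1'\Big\|>t\Big)\leq2de^{-cNt^2/A}.
\]
\item[(F5)] For a fixed orthogonal projector $H$ of rank $d$, $P\{\|H(e-Ee)\|>\|\sigma\|(\sqrt d+\sqrt{2t})\}\leq e^{-t}$. This is Gaussian concentration, since $e$ is a $\|\sigma\|$-Lipschitz function of $(Z,\tilde Z)$.
\end{itemize}

For a vector $m$ of $p$ positive integers, let $\mm=\prod_km_k$ and divide the cube into $\mm$ boxes with sides $1/m_k$. Let $V_m$ be the space of functions that are polynomials of total degree at most $L=\lceil6\log_2n\rceil$ on each box. Expansion in Legendre polynomials gives, for $g\in V_m$ and each box $I$,
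\begin{equation}
\label{eq:leg}
\dim V_m\leq C\mm L^p,\qquad \sup_Ig^2\leq C\mm L^{2p}\int_Ig^2\,d\mu.
\end{equation}
The $L^2(\mu)$ projection $g_m$ of $f_0$ on $V_m$ is computed box by box, so \eqref{eq:leg} gives $\|g_m\|_\infty\leq CL^p$. Whenever $\theta$ is given, $m$ denotes the vector with $m_k=\lceil a_k\rceil$. The set $\mathcal M_n=\{m:\mm\leq d_n\log n\}$ has at most $n^p$ elements.

\subsection{Lemmas}

\begin{lemma}[Properties of the GP prior]
\label{lem:gp}
\begin{enumerate}[1)]
\item $\Pi(\|f-f_0\|_\infty\leq C\epsilon_n)\geq e^{-Cd_n}$.
\item If $\sigma_f\leq n$ and $\mm\leq n$, then $\Pi(\min_{g\in V_m}\|f-g\|_\infty>1/n\mid\theta)\leq e^{-n}$.
\item $\one_n'(K_\theta+n^{-2}I_n)^{-1}\one_n\leq1+C(\log n)^{p/2}\mm/\sigma_f^2$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof}.

\step{1}{Expand on each box}
Write $f(x)=\sigma_fG(a_1x_1,\ldots,a_px_p)$, where $G$ has kernel $e^{-\|z-z'\|^2/2}$. The paths of $G$ are entire. For a multi-index $j$, $\Var(\partial^jG)=\prod_k(2j_k-1)!!\leq2^{|j|}j!$. Expand $f$ about the center of a box $I$. Since $a_k/m_k\leq1$, the term of order $j$ is bounded on $I$ by
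\[
\sigma_f2^{-|j|/2}(j!)^{-1/2}|\xi_{Ij}|,
\]
where the $\xi_{Ij}$ are jointly Gaussian and standard normal. Also $\sum_j(j!)^{-1/2}<\infty$. If $\sigma_f\leq n$, the sum of these bounds over $|j|>L$ has sub-Gaussian norm at most $Cn2^{-L/2}\leq Cn^{-2}$, by the triangle inequality. A union bound over the boxes proves part~2.

\step{2}{Bound the prior mass}
Consider $\sigma_f\in[1,2]$ and $a_k-\epsilon_n^{-1/\beta_k}\in[0,1]$. This set has prior mass at least $\exp(-C\epsilon_n^{-s})$, and on it $\mm\leq C\epsilon_n^{-s}$. If $|\xi_{Ij}|\leq\epsilon_n2^{|j|/2}$ for all $I,j$, then $\|f\|_\infty\leq C\epsilon_n$. By (F1), this event has probability at least $\exp\{-C\mm(\log n)^{p+1}\}$.

We recenter as in van der Vaart and van Zanten (2009). Take an even Schwartz function $\psi$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $g$ be the convolution of the extension of $f_0$ with $\prod_ka_k\psi(a_kx_k)$. Taylor's theorem, applied one coordinate at a time, gives $\|g-f_0\|_\infty\leq C\sum_ka_k^{-\beta_k}\leq C\epsilon_n$. On the Fourier support of $g$, the spectral density of $k_\theta$ is at least $c/\prod_ka_k$. Plancherel's identity then gives $\|g\|_\theta^2\leq C\mm$. Part~1 follows from (F2).

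\step{3}{Approximate the constant function}
Let $b=2\sqrt{\log n}$, $A=\prod_k[-b,m_k+b]$ and $Y=\sigma_f^{-1}(2\pi)^{-p/2}\int_AG$. The function $g(x)=E\{f(x)Y\}$ is the probability that a normal vector with mean $(a_kx_k)_k$ and identity covariance lies in $A$. Hence $\|1-g\|_\infty\leq2pn^{-2}$. Moreover $\|g\|_\theta^2\leq\Var Y\leq\sigma_f^{-2}\operatorname{vol}(A)$. By the ridge regression identity, the left side of part~3 is the minimum over all $g$ of $\|g\|_\theta^2+n^2\|\one_n-g_X\|^2$. Inserting this $g$ proves part~3. \hfill$\square$

\medskip
Let $\mathbb P$ be the joint law obtained by drawing the parameters from $\Pi$ and then drawing $(X,u,v,W)$ from the model. The next lemma is a form of the evidence bound in Ghosal and van der Vaart (2017, Chapter~8).

\begin{lemma}[Transfer from the joint law]
\label{lem:transfer}
There is $C_0$ such that every event $\mathcal A$, possibly involving latent variables and $(X,W)$, satisfies
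\[
\{E_0\,\mathbb P(\mathcal A\mid X,W)\}^2\leq e^{C_0d_n}\,\mathbb P(\mathcal A).
\]
\end{lemma}

\noindent{\em Proof}.

\step{1}{Compare contrast laws}
Let $p_{f,\sigma}$ be the density of $W$ given $X$, and let $p_0$ be the true density. The set $\mathcal B=\{\|f-f_0\|_\infty\leq C\epsilon_n,\ \|\sigma-\sigma_0\|\leq\epsilon_n\}$ has prior mass at least $e^{-Cd_n}$ by Lemma~\ref{lem:gp}. If $\sigma_{u0}=0$, this uses $\Pi(\sigma_u\leq\epsilon_n/2)\geq\exp(-C\epsilon_n^{-2})$ and $s\geq2$.

The vector $W$ is a function of the pairs $(f(X_{it})+e_{it},\tilde Z_{it})$, which are independent given $X$. For one pair, the integral of the squared true density divided by the density under $(f,\sigma)$ equals
\[
\{1-(1-\sigma_{v0}^2/\sigma_v^2)^2\}^{-1/2}\,
E\exp\left[\frac{\{(f-f_0)(X_{it})-(\sigma_u-\sigma_{u0})|\tilde Z_{it}|\}^2}{2\sigma_v^2-\sigma_{v0}^2}\right],
\]
where the expectation is over $\tilde Z_{it}$. On $\mathcal B$ this is at most $1+C\epsilon_n^2$. Data processing gives $\int p_0^2/p_{f,\sigma}\leq e^{Cd_n}$.

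\step{2}{Change measure}
Let $\bar p=\int p_{f,\sigma}\,d\Pi$. Jensen's inequality gives
\[
\int p_0^2/\bar p\leq\Pi(\mathcal B)^{-1}\sup_{\mathcal B}\int p_0^2/p_{f,\sigma}\leq e^{C_0d_n}.
\]
Now apply the Cauchy--Schwarz inequality under $\mathbb P$ to the product of $p_0/\bar p$ and $\mathbb P(\mathcal A\mid X,W)$. \hfill$\square$

\medskip
Call an event {\em negligible} if its $\mathbb P$-probability is $o(e^{-C_0d_n})$. Its posterior probability then tends to zero under $P_0$. Events of probability $e^{-cn}$ are negligible because $d_n=o(n)$.

\begin{lemma}[Properties of the design]
\label{lem:design}
With probability tending to one, the following hold simultaneously.
\begin{enumerate}[1)]
\item For all $m\in\mathcal M_n$ and $g\in V_m$, the function $h=g-f_0$ satisfies
\[
n^{-1}\|h_X\|^2+\|h\|_\mu^2\leq C(n^{-1}\|R'h_X\|^2+\epsilon_n^2).
\]
In particular, $\|Q'f_{0X}\|^2\geq cn$.
\item For all $\theta$, $\|K_\theta\|\leq C\sigma_f^2n/\varrho$, where $\varrho=\min(\mm,d_n\log n)$.
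\item For all $\theta$ with $\mm\geq d_n$, $\tr(Q'K_\theta Q)\geq c\sigma_f^2n$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof}.

\step{1}{Compare sample and population norms}
We use matrix concentration in the manner of Cohen et al.\ (2013). Let the vector $\varphi$ list a $\mu$-orthonormal basis of $V_m$ together with
\[
(f_0-g_m)/\max(\|f_0-g_m\|_\mu,\epsilon_n).
\]
Then $\int\varphi\varphi'\,d\mu\preceq I$. By \eqref{eq:leg}, $\|\varphi(x)\|^2\leq CL^{2p}(d_n\log n+\epsilon_n^{-2})\leq n^{1-c}$. Also $h=b'\varphi$ with $\|b\|^2\leq\|h\|_\mu^2+\epsilon_n^2$.

Apply (F4) with $t=1/\log n$ to the stacked vectors $(\varphi(X_{i1}),\ldots,\varphi(X_{iT}))$, and take a union bound over $\mathcal M_n$. For every function $h=b'\varphi$, each average $N^{-1}\sum_ih(X_{it})h(X_{it'})$ is then within $o(1)\|b\|^2$ of its mean. Since $V_m$ contains the constants, each $N^{-1}\sum_ih(X_{it})$ is within $o(1)\|b\|$ of its mean.

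The quantity $N^{-1}\|Q'h_X\|^2$ is $\mathcal V(h)$ with sample variances in place of variances. Assumption~2 therefore gives
\[
\|h\|_\mu^2\leq\kappa^{-1}\mathcal V(h)+\Big(\int h\,d\mu\Big)^2\leq Cn^{-1}\|R'h_X\|^2+o(1)(\|h\|_\mu^2+\epsilon_n^2).
\]
Also $n^{-1}\|h_X\|^2\leq2\|h\|_\mu^2+\epsilon_n^2$. This proves the display in part~1. For the last claim, take $g$ equal to the constant $\bar f_{0X}$ and use $\Var_\mu(f_0)\geq1/B$.

\step{2}{Bound the row sums}
Step~1, applied to indicators, shows that each box of a partition $m'\in\mathcal M_n$ contains at most $Cn/\langle m'\rangle$ inputs. Given $\theta$, lower the coordinates of $m$ one unit at a time until the result $m'$ lies in $\mathcal M_n$. Each move at most halves the product, so $\langle m'\rangle\geq\varrho/2$. If $m_k'\geq2$, then $a_k\geq m_k'/2$. Two inputs whose box indices differ by $j\in\mathbb Z^p$ thus have covariance at most $\sigma_f^2\exp\{-\sum_k(|j_k|-1)_+^2/8\}$. This is summable in $j$. The largest row sum bounds $\|K_\theta\|$, which proves part~2.

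\step{3}{Bound the trace}
Since $QQ'=(I_N-N^{-1}\one_N\one_N')\otimes C_TC_T'$,
\[
\tr(Q'K_\theta Q)\geq\frac1T\sum_i\sum_{t,t'}\{\sigma_f^2-k_\theta(X_{it},X_{it'})\}-T\|K_\theta\|.
\]
Apply Assumption~2 to $h(x)=x_k$ and use the law of large numbers. For every $k$, input $k$ differs by at least $c$ between two periods for at least $cN$ units. If $\mm\geq d_n$, some $a_k$ exceeds one, so the first term is at least $c\sigma_f^2n$. The second is $o(\sigma_f^2n)$ by part~2. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Let $b=Q'f_{0X}/\|Q'f_{0X}\|$. By Lemma~\ref{lem:design} and (F5), there are $c_1,C_1>0$ such that
\begin{equation}
\label{eq:data}
b'Q'y\geq c_1\sqrt n,\qquad\|Q'y\|\leq C_1\sqrt n
\end{equation}
with $P_0$-probability tending to one. We work on the event that \eqref{eq:data} and the conclusions of Lemma~\ref{lem:design} hold. This event is determined by $(X,W)$. We discard finitely many further events, each of which is negligible or has vanishing $P_0$-probability.

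\step{1}{Bound the error scales}
Let $\Delta_1(z),\ldots,\Delta_J(z)$ be the double differences of $z$ over $J=\lfloor N/2\rfloor\lfloor T/2\rfloor\geq n/9$ disjoint $2\times2$ blocks of the panel. Their coefficient vectors are orthogonal, have norm two and lie in the range of $Q$. Hence $\sum_j\Delta_j(z)^2\leq4\|Q'z\|^2$. By \eqref{eq:data}, at least half of the $|\Delta_j(y)|$ are at most a constant $C$.

Given $(f,\sigma,X)$, the $\Delta_j(y)$ are independent, with densities bounded by $1/\max(\sigma_u,\sigma_v)$. The event just described has conditional probability at most $2^J\{2C/\max(\sigma_u,\sigma_v)\}^{J/2}$. Outside a negligible event, therefore, $\|\sigma\|\leq C_2$ for a constant $C_2\geq\|\sigma_0\|$.

\step{2}{Bound the effective dimension}
By \eqref{eq:data} and (F5), outside a negligible event,
\begin{equation}
\label{eq:angle}
b'Q'f_X\geq c_1\sqrt n/2,\qquad\|Q'f_X\|\leq C_3\sqrt n.
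\end{equation}
Condition on $(\theta,X)$. By part~2 of Lemma~\ref{lem:design}, the first inequality has probability at most $\exp(-c\varrho/\sigma_f^2)$. Suppose $\mm\geq d_n$ and $\sigma_f$ exceeds a large constant. Part~3 of that lemma then gives $C_3^2n\leq\tr(Q'K_\theta Q)/2$, and by (F3) the second inequality has probability at most $e^{-c\varrho}$.

Consequently, when $\mm\geq d_n$, the event \eqref{eq:angle} has probability at most $e^{-c\varrho}$ for every value of $\sigma_f$. Outside a negligible event we obtain first $\mm\leq Cd_n$. Then $\varrho=\mm$, and the bound $\exp(-c\varrho/\sigma_f^2)$ gives the second half of
\begin{equation}
\label{eq:dim}
\mm\leq Cd_n,\qquad\mm/\sigma_f^2\leq Cd_n.
\end{equation}
The event $\sigma_f>n$ is negligible by Assumption~3. By Lemma~\ref{lem:gp}, we may also assume that
\begin{equation}
\label{eq:approx}
\|f-g\|_\infty\leq1/n\quad\text{for some }g\in V_m.
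\end{equation}

\step{3}{Recover the frontier contrasts}
Let $H_m$ be the orthogonal projector onto $\{QQ'h_X:h\in V_m+\mathbb Rf_0\}$. Under \eqref{eq:dim} its rank is at most $Cd_nL^p\leq Cnr_n^2$. Applying (F5) under $\mathbb P$ gives $\|H_m(y-f_X)\|\leq C\sqrt n\,r_n$ outside a negligible event. Applying it under $P_0$, with a union bound, gives the same bound on $\|H_m(y-f_{0X})\|$ for all $m$ with $\mm\leq Cd_n$. Since $\|Q'(g-f_0)_X\|=\|H_m(g-f_0)_X\|$, the triangle inequality and \eqref{eq:approx} yield
\begin{equation}
\label{eq:within}
\|Q'(f-f_0)_X\|\leq C\sqrt n\,r_n.
\end{equation}

\step{4}{Recover the scales}
This step makes the fourth-cumulant argument of NPZ quantitative. Let $\chi$ be the characteristic function of $|\tilde Z_{11}|$, whose fourth cumulant is $\kappa_4=8(\pi-3)/\pi^2>0$. Put
\[
\rho_\sigma(z)=E_\sigma\cos\{z\Delta_1(e)\}=e^{-2\sigma_v^2z^2}|\chi(\sigma_uz)|^4.
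\]
Then $\log\rho_\sigma(2z)-4\log\rho_\sigma(z)=\Gamma(\sigma_uz)$, where $\Gamma$ is analytic near zero and $\Gamma(x)=2\kappa_4x^4+O(x^6)$. Fix $z_0>0$ so small that $\Gamma'(x)\geq4\kappa_4x^3$ on $[0,C_2z_0]$, and that $\rho_\sigma\geq1/2$ on $[0,2z_0]$ whenever $\|\sigma\|\leq C_2$.

Let $z\in\{z_0,2z_0\}$. By Hoeffding's inequality, $J^{-1}\sum_j\cos\{z\Delta_j(y-f_X)\}$ is within $C\epsilon_n$ of $\rho_\sigma(z)$ outside a negligible event. The same holds under $P_0$ for $(f_0,\sigma_0)$. By \eqref{eq:within}, the two averages differ by at most $Cr_n$. Thus $|\log\rho_\sigma(z)-\log\rho_{\sigma_0}(z)|\leq Cr_n$, and
\[
|\sigma_u^4-\sigma_{u0}^4|\leq Cr_n,\qquad|\sigma_v^2-\sigma_{v0}^2|\leq C(r_n+|\sigma_u-\sigma_{u0}|).
\]
Hence $\|\sigma-\sigma_0\|\leq Cr_n'$, where $r_n'=r_n$ if $\sigma_{u0}>0$ and $r_n'=r_n^{1/4}$ otherwise.

\step{5}{Recover the level and the time effects}
By (F5) under the two laws, we may assume that $|\bar y-\bar f_X+c_u\sigma_u|$ and $|\bar y-\bar f_{0X}+c_u\sigma_{u0}|$ are at most $C\epsilon_n$. Then $|\bar f_X-\bar f_{0X}|\leq Cr_n'$. Combine this with \eqref{eq:approx}, \eqref{eq:within} and part~1 of Lemma~\ref{lem:design} to obtain
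\begin{equation}
\label{eq:full}
n^{-1/2}\|(f-f_0)_X\|+\|f-f_0\|_\mu\leq Cr_n'.
\end{equation}
Next, $D(\delta-\delta_0)=e^0-e-(f-f_0)_X$. Project this identity onto the space of time effects, which has dimension $T-1$ and is orthogonal to $\one_n$. By (F5) and \eqref{eq:full}, $\sqrt N\|\gamma-\gamma_0\|\leq C\sqrt{d_n}+C\sqrt n\,r_n'$. Parts~1 and~2 are proved.

\step{6}{Prove the minimax bound}
This is the standard construction (Tsybakov, 2009, Chapter~2). Let $\epsilon=n^{-1/(2+s_0)}$ and $\delta=0$. Place a number of disjoint smooth bumps of order $\epsilon^{-s_0}$ in the cube, with height $\eta\epsilon$ and sides of order $\epsilon^{1/\beta_k}$. Add subsets of them to a fixed function in $\mathcal H(\beta,B/2)$. For small $\eta$, the Varshamov--Gilbert bound gives $\exp(c\epsilon^{-s_0})$ members of $\mathcal H(\beta,B)$ that are $c\eta\epsilon$ apart. Even with $u$ revealed, their Kullback--Leibler divergences are at most $C\eta^2n\epsilon^2=C\eta^2\epsilon^{-s_0}$. Fano's inequality proves the first claim of part~3.

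\step{7}{Prove the lower bound for the NPZ prior}
Relabel the inputs so that $s=2/\beta_1$, and take
\[
f_0(x)=\sum_{j\geq1}j^{-2}2^{-j\beta_1}\cos(2^{j+1}\pi x_1).
\]
The $j$th term has H\"older norm $O(j^{-2})$ of order $\beta_1$. A smooth cutoff outside the cube shows that $f_0\in\mathcal H(\beta,B)$ for large $B$. Since $a_1$ is half-normal, we may assume that \eqref{eq:approx} holds with $m_1\leq C_4\sqrt{d_n}$.

Let $j$ be the least integer for which $\eta=2^{-j-1}$ satisfies $C_4\sqrt{d_n}(L+1)\eta\leq1/4$. Define $\mathcal Dh(x)=\{h(x)-h(x_1+\eta,x_2,\ldots,x_p)\}/2$. The operator $\mathcal D^{L+1}$ preserves the $j$th term of $f_0$ and annihilates all later terms. It multiplies the amplitude of each earlier term by at most $2^{-(L+1)/2}\leq n^{-3}$.

Let $U$ be the set of $x$ for which $x_1$ and $x_1+(L+1)\eta$ lie in the same interval of the partition. Its volume is at least $3/4$, so the square of the $j$th cosine has integral at least $1/4$ over $U$. Also $\mathcal D^{L+1}g=0$ on $U$. The absolute coefficients of $\mathcal D^{L+1}$ sum to one. Therefore
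\[
C\|f_0-g\|_\mu\geq\|\mathcal D^{L+1}f_0\|_{L^2(U)}\geq\tfrac12j^{-2}2^{-j\beta_1}-Cn^{-3}.
\]
Finally $j\leq C\log n$ and $2^{-j\beta_1}\geq cL^{-\beta_1}d_n^{-1/s}\geq n^{-1/(2+s)}(\log n)^{-C}$. With \eqref{eq:approx}, this proves the second claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{app:bvm}

We expand the likelihood uniformly over the nuisance parameters, following the scheme of Castillo (2012) for problems without information loss. The additional difficulty is the grand mean, which links the units and ties $\sigma_u$ to the GP prior. Write $\lesssim$ for inequality up to a fixed power of $\log n$. Since $s<2$, we have $d_n\leq n^{1/2-c}$.

\step{1}{Establish regularity for one unit}
The density of $e_{it}$ is $2\|\sigma\|^{-1}\phi(e/\|\sigma\|)\Phi\{-\sigma_ue/(\sigma_v\|\sigma\|)\}$. Its logarithm has second derivative in $e$ at most $-\|\sigma\|^{-2}$. All derivatives of the logarithm in $(e,\sigma)$ grow at most polynomially in $e$, uniformly for $\sigma$ near $\sigma_0$. Indeed, the ratio $M=\phi/\Phi$ grows at most linearly and satisfies $M'(x)=-M(x)\{x+M(x)\}$.

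Let $\bar e_i$ be the mean error of unit $i$. Given $C_T'e_i=w$, its density at $z$ is proportional to the product over $t$ of the error density at $(C_Tw)_t+z$. This density is uniformly strongly log-concave. It is therefore sub-Gaussian about its mean with a uniform constant, and its mode and moments grow at most polynomially in $w$. Differentiation under the integral now shows that $\log q_\sigma(w)$ and $\nu_\sigma(w)=E_\sigma(\bar e_i\mid C_T'e_i=w)$ are smooth in $(w,\sigma)$, with derivatives of polynomial growth.

If $\mathcal I$ were singular, all moments of $e_{11}-e_{12}$ would have derivative zero in some direction of $\sigma$. The second and fourth cumulants are $2\{\sigma_v^2+(1-2/\pi)\sigma_u^2\}$ and $2\kappa_4\sigma_u^4$. Their Jacobian is nonsingular at $\sigma_0$, so $\mathcal I$ is nonsingular.

\step{2}{Separate the frontier level}
By Theorem~\ref{thm:rate}, we may restrict $\sigma$ to a small neighborhood of $\sigma_0$. Split off an independent component $v^\circ\sim\mathcal N(0,n^{-2}I_n)$ from the noise, and put $F=f_X+v^\circ$. The remaining error has scales $\sigma^*=(\sigma_u,(\sigma_v^2-n^{-2})^{1/2})'$. Near $\sigma_0$, the prior density of $\sigma^*$ converges uniformly to a positive continuous function. The map from $\sqrt N(\sigma^*-\sigma_0)$ to $\sqrt N(\sigma-\sigma_0)$ converges to the identity in $C^1$ on compact sets. It thus suffices to prove the theorem for $\sigma^*$. From now on $\sigma$ means $\sigma^*$, and $e$ is the remaining error.

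Let $\Sigma=K_\theta+n^{-2}I_n$, and define
\[
\zeta=\one_n'\Sigma^{-1}\one_n,\qquad\xi=\one_n'\Sigma^{-1}F/\zeta,\qquad F^\perp=F-\xi\one_n.
\]
Given $(\theta,X)$, the variable $\xi$ has prior $\mathcal N(0,1/\zeta)$ and is independent of $F^\perp$. Put $x=\bar e+c_u\sigma_{u0}$ and $\lambda=\zeta(\bar y-\bar F^\perp+c_u\sigma_{u0})$. Averaging the model gives $\xi=\lambda/\zeta-x$.

Condition on the data and on $\mathcal G=(\theta,F^\perp,\gamma)$. This fixes $\lambda$, $\zeta$ and $w_i=C_T'(y_i-F_i-\gamma)$, where $y_i$ and $F_i$ are the blocks of unit $i$. The map from $(\alpha,\xi)$ to $(\bar e_1,\ldots,\bar e_N)$ is an affine bijection with constant Jacobian. If $\pi_n$ is the prior density of $\sigma$, its conditional posterior density is therefore proportional to
\begin{equation}
\label{eq:cond}
\pi_n(\sigma)\prod_iq_\sigma(w_i)\cdot E_\sigma(\Xi\mid w),\qquad\Xi=\exp(\lambda x-\zeta x^2/2).
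\end{equation}
Under $E_\sigma(\cdot\mid w)$, the units are independent and have their sampling laws given $C_T'e_i=w_i$.

\step{3}{Localize the nuisance parameters}
Let $k_i=w_i^0-w_i=C_T'\{F_i-f_0(X_i)+\gamma-\gamma_0\}$, and stack these vectors as $k$. For $m\in\mathcal M_n$, the space
\[
U_m=\big\{(C_T'h(X_i)+b)_{i\leq N}:h\in V_m+\mathbb Rf_0,\ b\in\mathbb R^{T-1}\big\}
\]
depends on the data only through $X$ and has dimension $\lesssim d_n$. We claim that, with posterior probability tending to one, $m\in\mathcal M_n$ and
\begin{equation}
\label{eq:good}
\zeta+|\lambda|+\|k\|^2\lesssim d_n,\qquad\max_i\|k_i\|\lesssim1,\qquad\operatorname{dist}(k,U_m)\leq3n^{-1/2}.
\end{equation}
Given the data, these are conditions on $\mathcal G$ alone.

The bound on $\zeta$ follows from \eqref{eq:dim} and part~3 of Lemma~\ref{lem:gp}. Outside negligible events, $\zeta\xi^2\leq Cd_n$, $|x|\leq C$ and $\|v^\circ\|\leq2n^{-1/2}$. This bounds $\lambda=\zeta(\xi+x)$. The bounds on $\|k\|$ and on the distance follow from \eqref{eq:full}, the rate for $\gamma$, and \eqref{eq:approx}. For the maximum, $\|g-g_m\|_\mu\leq\|g-f_0\|_\mu\leq Cr_n$. Then \eqref{eq:leg} gives $\|g-g_m\|_\infty\lesssim\sqrt{d_n}\,\epsilon_n\leq1$, and we know that $\|g_m\|_\infty\lesssim1$.

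\step{4}{Remove the nuisance parameters from the scores}
Let $\Psi$ be $\nu_{\sigma_0}$ or an entry of $\nabla_\sigma\log q_{\sigma_0}$ or $\nabla_\sigma^2\log q_{\sigma_0}$. We show that, with $P_0$-probability tending to one,
\begin{equation}
\label{eq:replace}
\Big|\sum_i\{\Psi(w_i)-\Psi(w_i^0)\}\Big|\lesssim d_n\quad\text{uniformly under \eqref{eq:good}}.
\end{equation}
For a permutation matrix $A$, the orthogonal matrix $O=C_T'AC_T$ leaves both $\Psi$ and the law of $w_i^0$ unchanged. Hence $E\nabla\Psi(w_i^0)$ is fixed by every such $O$. These matrices average to $T^{-1}C_T'\one_T\one_T'C_T=0$, so $E\nabla\Psi(w_i^0)=0$.

Stack the vectors $\nabla\Psi(w_i^0)$ as $Y$. Its blocks are independent, centered and independent of $X$, and their $L^r$ norms are at most $Cr^C$. By the Marcinkiewicz--Zygmund inequality, the same type of bound holds for $b'Y$, given $X$, for each unit vector $b$. Take $r=\log n$ and apply this to orthonormal bases of all the spaces $U_m$. There are polynomially many basis vectors. With probability tending to one, the projection of $Y$ on every $U_m$ therefore has norm $\lesssim\sqrt{d_n}$. Also $\|Y\|\lesssim\sqrt n$, so \eqref{eq:good} gives $|Y'k|\lesssim d_n$.

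This bounds the linear term in the Taylor expansion of \eqref{eq:replace}. Since $\max_i(\|w_i^0\|+\|k_i\|)\lesssim1$, the remainder is $\lesssim\|k\|^2\lesssim d_n$.

\step{5}{Expand the conditional posterior}
Restrict to $\|\sigma-\sigma_0\|\leq Cr_n$, which has posterior probability tending to one, and put $z=\sqrt N(\sigma-\sigma_0)$. Taylor's theorem, \eqref{eq:replace} and the law of large numbers give
\[
\sum_i\log\frac{q_\sigma(w_i)}{q_{\sigma_0}(w_i)}=z'S_N-\tfrac12z'\mathcal Iz+o_P(1)(1+\|z\|^2),
\]
uniformly in $z$ and under \eqref{eq:good}. The third-order remainder is $\lesssim r_n\|z\|^2$.

The conditional mean of $x$ is $x_*=N^{-1}\sum_i\nu_\sigma(w_i)+c_u\sigma_{u0}$. Since $E\nu_{\sigma_0}(w_i^0)=-c_u\sigma_{u0}$, Step~1 and \eqref{eq:replace} give $|x_*|\lesssim(1+\|z\|)/\sqrt N$. By Step~1, $x-x_*$ is sub-Gaussian with variance proxy $C/N$. Use this for an upper bound and Jensen's inequality for a lower bound:
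\begin{equation}
\label{eq:tilt}
|\log E_\sigma(\Xi\mid w)|\leq|\lambda x_*|+C\lambda^2/N+\zeta(x_*^2+C/N)=o(1)(1+\|z\|^2).
\end{equation}
Hence \eqref{eq:cond} is proportional to $\exp\{z'S_N-z'\mathcal Iz/2+o_P(1)(1+\|z\|^2)\}$ on a ball whose radius tends to infinity. Since $S_N$ is tight, dominated convergence shows that its distance in total variation from $\mathcal N(\mathcal I^{-1}S_N,\mathcal I^{-1})$ tends to zero, uniformly under \eqref{eq:good}. Averaging over $\mathcal G$ proves part~1.

\step{6}{Treat the inefficiencies}
Given $(\mathcal G,\sigma)$, the posterior of $(u,e)$ is the sampling law given $w$, reweighted by $\Xi/E_\sigma(\Xi\mid w)$. By part~1, it suffices to consider bounded $z$. The bound \eqref{eq:tilt} also applies to $\Xi^2$, with $\lambda$ and $\zeta$ doubled. The weight therefore tends to one in $L^2$. Uniformly in $i$, the conditional posterior of $u_i$ is thus within $o(1)$ of $\mathcal U_\sigma(\cdot\mid w_i)$.

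On $\mathbb R_+^T$, the law $\mathcal U_\sigma(\cdot\mid w)$ has density proportional to
\[
\exp\{-\|u\|^2/(2\sigma_u^2)-\|w+C_T'u\|^2/(2\sigma_v^2)\}.
\]
By Scheff\'e's lemma it is continuous in $(w,\sigma)$ in total variation, hence uniformly continuous on compact sets. The empirical law of the $w_i^0$ is tight, and $N^{-1}\|k\|^2\to0$. So the average over $i$ of the distance between $\mathcal U_\sigma(\cdot\mid w_i)$ and $\mathcal U_{\sigma_0}(\cdot\mid w_i^0)$ tends to zero. Averaging over $(\mathcal G,\sigma)$ proves part~2. \hfill$\square$

\section{Proof for Section~\ref{sec:free}}
\label{app:C}

All expectations here are conditional on $X$, and constants depend only on $B$. We use two classical facts about the entire function $\Phi(z)=\tfrac12\operatorname{erfc}(-z/\sqrt2)$. It has a sequence of distinct zeros $z_k\sim\sqrt{2\pi k}\,(1+\mathrm i)$ (Fettis et al., 1973). Also $\Phi(-z)\sim\phi(z)/z$ as $|z|\to\infty$ with $\operatorname{Re}z\geq0$. The zeros are simple because $\Phi'=\phi$ never vanishes.

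\step{1}{Factor the moment generating function}
Take the $J\geq n/9$ disjoint double differences of Appendix~\ref{app:rate}, and put $\hat\Lambda(z)=J^{-1}\sum_je^{z\Delta_j(y)}$. Let $G$ be the empirical law of the numbers $\Delta_j(f_X)\in[-4B,4B]$, and let $A_G(z)=\int e^{zb}\,dG(b)$. For complex $z$ and $\vartheta=(G,\sigma_u,\sigma_v)$,
\[
\Lambda_\vartheta(z):=E\hat\Lambda(z)=16A_G(z)\,e^{2(\sigma_u^2+\sigma_v^2)z^2}\,\Phi(\sigma_uz)^2\Phi(-\sigma_uz)^2.
\]
Thus $\Lambda_\vartheta$ and $\Lambda_\vartheta'$ vanish at every $z_k/\sigma_u$. Now let $G$ range over all probability laws on $[-4B,4B]$, with the weak topology. For a candidate scale $\varsigma\in[1/B,B]$, define
\[
H_k(\vartheta,\varsigma)=\frac{|\Lambda_\vartheta(z_k/\varsigma)|+|\Lambda_\vartheta'(z_k/\varsigma)|}{|\varsigma-\sigma_u|}.
\]
Each derivative of $\Lambda_\vartheta(z)$ in $z$ is jointly continuous in $(\vartheta,z)$. Hence $H_k$ extends continuously to the compact set of all $(\vartheta,\varsigma)$. Its value at $\varsigma=\sigma_u$ is $|z_k\Lambda_\vartheta''(z_k/\sigma_u)|/\sigma_u^2$.

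\step{2}{Show that some zero separates the scales}
Fix $(\vartheta,\varsigma)$. Since $A_G(0)=1$ and $|A_G(z)|\leq e^{4B|z|}$, Jensen's formula shows that $A_G$ has $O(r)$ zeros in the disc of radius $r$. The number of points $z_k/\varsigma$ in this disc is of order $r^2$. Therefore $A_G(z_k/\varsigma)\neq0$ for infinitely many $k$.

If $\varsigma=\sigma_u$, each such $k$ gives a zero of $\Lambda_\vartheta$ of order exactly two, because $\Phi(-z_k)=1$. Then $H_k>0$.

Otherwise let $\rho=\sigma_u/\varsigma\neq1$. The equation $\Phi(-z_k)=1$ shows that $|e^{-z_k^2/2}|$ is of order $|z_k|$. It follows that $|\Phi(-\rho z_k)|$ is of order $|z_k|^{\rho^2-1}$. For large $k$, the number $\Phi(-\rho z_k)$ is therefore neither zero nor one. So $\Phi(\rho z_k)\Phi(-\rho z_k)\neq0$, and again $H_k>0$ for some $k$.

The open sets $\{H_k>0\}$ cover a compact set. There are thus $k_0$ and $c>0$, depending only on $B$, such that $\sum_{k\leq k_0}H_k\geq c$ everywhere.

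\step{3}{Construct the estimator}
Let $\hat\sigma_u$ be the smallest minimizer over $[1/B,B]$ of
\[
\varsigma\mapsto\sum_{k\leq k_0}\{|\hat\Lambda(z_k/\varsigma)|+|\hat\Lambda'(z_k/\varsigma)|\}.
\]
Let $\eta$ be the largest absolute difference between this criterion and its version with $\Lambda_\vartheta$. That version vanishes at $\sigma_u$ and is at least $c|\varsigma-\sigma_u|$ by Step~2. Hence $c|\hat\sigma_u-\sigma_u|\leq2\eta$.

By Cauchy's formula, $\eta$ is at most a constant times the integral of $|\hat\Lambda-\Lambda_\vartheta|$ over the circle of radius $1+B\max_{k\leq k_0}|z_k|$. On that circle, independence of the $\Delta_j(y)$ gives $E|\hat\Lambda(z)-\Lambda_\vartheta(z)|^2\leq C/J$. Thus $E(\hat\sigma_u-\sigma_u)^2\leq C/n$. Finally,
\[
\bar y+c_u\hat\sigma_u-\bar f_X=(\bar e-E\bar e)+c_u(\hat\sigma_u-\sigma_u),
\]
and $\Var(\bar e)\leq2B^2/n$. This proves Theorem~\ref{thm:free}. \hfill$\square$

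\end{document}
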